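# The worst-case power of monotone non-randomized procedures for independent heterogeneous discrete tests

Claude

*Autonomous unpublished manuscript*

**Summary:** Tests based on sequencing read counts have discrete $p$-values whose supports vary with coverage. Randomized $p$-values remove the resulting conservativeness, but they make decisions depend on auxiliary random numbers. Dai, Lin, Li and Wang (2019) gave a non-randomized procedure that asymptotically matches the randomized one under a heterogeneity condition. We show that this condition, as stated, forces the discreteness to vanish, and we ask what can be guaranteed without it. We solve this problem for independent tests and monotone procedures, that is, procedures for which smaller $p$-values never cancel a discovery. Suppose that the null proportion is at least $\pi$, and take as benchmark the expected number of true discoveries of the oracle randomized procedure at level $\alpha$. Over all supports and alternatives, and up to an additive constant, the supremum of the fractions of this benchmark that a monotone non-randomized procedure with false discovery rate (FDR) at most $\beta$ can guarantee is

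$$\frac{1}{1-\alpha}\Big(1-\frac{\alpha}{\pi\beta}\Big)_+ .$$

In particular, no positive fraction can be guaranteed at equal levels. The impossibility proof uses an influence inequality for product spaces. The matching procedure controls the FDR in finite samples, and its additive constant does not depend on the number of tests.

**Keywords:** Discrete $p$-value; False discovery rate; Influence inequality; Lower bound; Marginal critical function; Randomized test

## 1. Introduction

A comparative sequencing experiment may call for an exact test at each of several million sites. The attainable $p$-values at a site depend on its read coverage. A deeply covered site can produce overwhelming evidence, while a poorly covered site cannot produce a small $p$-value at all. The analyst thus faces many discrete tests with known but different null distributions.

If a procedure makes $R$ rejections and $V$ of them are false, its false discovery rate is $\mathrm{FDR}=\mathbb E\{V/\max(R,1)\}$. We measure power by the expectation of $D=R-V$, the number of true discoveries. The BH procedure (Benjamini and Hochberg, 1995) controls the FDR for independent tests, but it can be very conservative when they are discrete.

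There are two main responses to this problem. The first keeps the raw $p$-values and uses their null distributions. Gilbert (2005) discards tests that cannot reach significance. Heyse (2011) averages the null distributions, which need not control the FDR (Heller and Gur, 2011), and Döhler, Durand and Roquain (2018) give modifications that do. Chen and Doerge (2015) group similar tests, and Meah and Döhler (2023) improve the estimation of the null proportion. The second response randomizes the $p$-values (Tocher, 1950; Habiger and Peña, 2011; Habiger, 2015). Null $p$-values are then exactly uniform, but two analysts with the same data may report different discoveries. Habiger and Rudra (2026) study how to reduce this added variation.

Dai et al. (2019) sought the advantages of both. They rank tests by the marginal critical function (MCF) of Kulinskaya and Lewin (2009) and reject as many as Habiger's method would on average. Under their heterogeneity assumption, Condition 3.1, this rule asymptotically has error rates of both types no larger than those of Habiger's method. Their result suggests that heterogeneity can replace randomization.

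Here we determine how far that conclusion extends for independent tests and monotone procedures. We first observe that Condition 3.1 covers only asymptotically continuous tests (Proposition 1). We then prove a lower bound on the loss of power (Theorem 1). It applies to any collection of low-coverage tests, however heterogeneous, once a small proportion of high-coverage tests is added. Finally, we construct a procedure that meets the bound (Theorem 2), which gives the exact trade-off between level and guaranteed power (Theorem 3). In contrast, the BH procedure, Heyse's procedure and the non-adaptive procedures of Döhler et al. (2018) guarantee no positive fraction of the randomized power, however much their level is raised (Proposition 2).

The closest theoretical work concerns other settings. Xu and Ramdas (2023) use randomization to improve procedures that are valid under arbitrary dependence. Rosset et al. (2018) and Nie and Wu (2023) study optimal procedures for a specified alternative. We know of no earlier sharp bound on the cost of removing randomization from discrete multiple testing.

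Section 2 gives the setting and the new procedure. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their scope. All proofs are in the Appendices.

## 2. Methods

### 2.1 Setting and benchmark

A *design* is a list of known finite supports $\mathcal P_1,\dots,\mathcal P_m\subset(0,1]$, each containing 1. Write $b_i=\min\mathcal P_i$. Let $P_i\in\mathcal P_i$ be the $i$th $p$-value, and let $\Delta_i=1$ if the $i$th null hypothesis is false and $\Delta_i=0$ otherwise. A *model* is a law under which the pairs $(\Delta_i,P_i)$ are independent and

$$H_{0i}(p):=\Pr(P_i\le p\mid\Delta_i=0)=p\qquad\text{for }p\in\mathcal P_i .$$

The probabilities $\eta_i=\Pr(\Delta_i=1)$ and the alternative laws $H_{1i}$ are arbitrary and may depend on $i$. This includes both fixed configurations of true nulls and the two-component mixture. The null proportion is $\pi_0=m^{-1}\sum_i(1-\eta_i)$.

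For $p\in\mathcal P_i$, let $p^-$ be the largest point of $\mathcal P_i\cup\{0\}$ below $p$. The randomized $p$-value is $\tilde P_i=P_i^-+U_i(P_i-P_i^-)$, where the $U_i$ are independent $\mathrm{Unif}(0,1)$ variables. The MCF is

$$r_i(p,\lambda)=\Pr(\tilde P_i\le\lambda\mid P_i=p)=\min\Big\{1,\frac{(\lambda-p^-)_+}{p-p^-}\Big\}.$$

Put

$$F(\lambda)=\frac1m\sum_i\mathbb E\,r_i(P_i,\lambda),\qquad T(\lambda)=\sum_i\mathbb E\{\Delta_i r_i(P_i,\lambda)\}=m\{F(\lambda)-\pi_0\lambda\}.$$

Following Dai et al. (2019), we use the oracle form of Habiger's method as the benchmark. At level $\alpha$ it rejects when $\tilde P_i\le\lambda^*$, where

$$\lambda^*=\max\{\lambda\in[0,1]:\pi_0\lambda\le\alpha F(\lambda)\}.$$

Its expected number of true discoveries is $T^*(\alpha)=T(\lambda^*)$. Since $T$ is non-decreasing,

$$\pi_0\lambda\le\alpha F(\lambda)\quad\Longrightarrow\quad T^*(\alpha)\ge T(\lambda)\ge(1-\alpha)\,mF(\lambda).\tag{1}$$

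**DEFINITION 1:** A *non-randomized procedure* for a design is a map $S$ from $\prod_i\mathcal P_i$ to subsets of $\{1,\dots,m\}$. It is *monotone* if $S(p)\supseteq S(p')$ whenever $p_i\le p_i'$ for all $i$. It has *level $\beta$* if its FDR is at most $\beta$ in every model.

Such a procedure may use the supports and the labels in any way, and it need not reject the smallest $p$-values. Step-up and step-down procedures with critical values computed from the design are monotone. So is the BH procedure with a non-decreasing plug-in estimator of $\pi_0$. For each fixed value of $(U_1,\dots,U_m)$, the BH procedure on randomized $p$-values is monotone as well.

### 2.2 A multiscale stratified procedure

When there are only a few distinct supports, it is natural to test separately within each, as in stratified FDR control (Sun et al., 2006). In general, all $m$ supports may differ. We therefore group tests by the shape of their supports near each candidate threshold.

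The groups then change with the threshold. Near such a change, the same true discoveries could be used twice to justify false ones, so we halve the level there. The changes are staggered so that few tests are affected at any one threshold, an idea borrowed from the shifting method of Hochbaum and Maass (1985).

Fix an integer $n\ge3$ and put $\varepsilon=1/n$ and $\beta'=(1-2\varepsilon)\beta$. Let $d$ be the least integer with $(1+\varepsilon)^d\ge n(n+2)$. Let $j_0$ be a large integer depending only on $(n,\beta)$, specified in Appendix C. Define

$$t_j=(1+\varepsilon)^j/m,\qquad J=\min\{j:t_j\ge1\}.$$

If $J\le j_0$, reject nothing. Otherwise call $j_0,\dots,J$ the *scales*. Let $k(p)$ be the least scale $j$ with $p\le t_j$, and let $L_i=\{k(p):p\in\mathcal P_i\}$. For a scale $l$, put

$$v_i(l)=\min\{j\in L_i:j\ge l\},\qquad u_i(l)=\max\{j\in L_i:j<l\},$$

where $u_i(l)$ may not exist.

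A *shift* $g\in\{0,\dots,n-1\}$ divides the positive integers into *blocks*, on each of which $\lfloor\sqrt j+g/n\rfloor$ is constant. A scale $j$ is *exposed* for $g$ if $[j-j^{1/3},j+j^{1/3}]$ meets more than one block. Shifts $g_1,\dots,g_m$ are *balanced* if, for every scale $l$, at most $3\varepsilon m$ tests have $u_i(l)$ or $v_i(l)$ exposed for $g_i$. Appendix C shows that balanced shifts exist.

**Algorithm 1: Multiscale stratified procedure**

*Step 1:* From the design alone, take the lexicographically first balanced shifts.

*Step 2:* For each scale $j$ and test $i$, let $B$ be the block containing $j$ for the shift $g_i$. The *type* of $i$ at scale $j$ consists of $g_i$, the set $L_i\cap[\min B,\max B+d]$, and the largest element of $L_i$ below $\min B$, if there is one. Let $\Pi_j$ be the partition of the tests by type.

*Step 3:* For each class $C\in\Pi_j$, compute
$$N_j(C)=\#\{i\in C:P_i\le t_j\},\qquad c_j(C)=(1+\varepsilon)|C|t_j+j.$$
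Let $\phi_j(C)=2$ if $j$ is exposed for the shift of $C$, and $\phi_j(C)=1$ otherwise. The class *passes* at $j$ if $\beta'N_j(C)\ge\phi_j(C)c_j(C)$.

*Step 4:* Call $j$ *active* if the sum of $N_j(C)$ over the passing classes is at least $mt_j/j^2$. Reject test $i$ if, at some active scale $j$, its class passes and $P_i\le t_j$.

Lowering $p$-values can only increase the counts $N_j(C)$, so Algorithm 1 is monotone.

## 3. Theoretical Results

### 3.1 The heterogeneity condition

Fix $j\in\{0,1\}$. Choose a test $i$ uniformly at random and draw $P$ from $H_{ji}$. Let $P^-$, $\tilde P$ and $r(P,\lambda)$ refer to that test. Condition 3.1 of Dai et al. (2019) implies the following for both values of $j$:

(L) For every $\lambda\in(0,1)$, the function $x\mapsto\Pr\{r(P,\lambda)\le x\}$ converges pointwise on $(0,1)$ to an affine function as $m\to\infty$.

**PROPOSITION 1:** *If (L) holds, then $\mathbb E(P-P^-)^2\to0$. If in addition the cdf of $\tilde P$ converges to a continuous cdf, then $\Pr(P^-<\lambda\le P)\to0$ for every $\lambda\in(0,1)$.*

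The proof is in Appendix A. The additional assumption is automatic for $j=0$, and Dai et al. assume it for $j=1$. Under their hypotheses, therefore, a vanishing proportion of the decisions at any fixed threshold depends on the randomizers. Imposing linearity only at $\lambda^*$ avoids this conclusion, but it is then an assumption about the unknown alternatives at an unknown threshold. The results below assume nothing of this kind.

### 3.2 Lower bound on the loss of power

Call a test *$b_0$-coarse* if each of its attainable $p$-values has null probability at least $b_0$. Fisher's exact tests with bounded coverage are $b_0$-coarse for some $b_0>0$, as are symmetric Binomial tests with bounded coverage. A *$(b_0,\sigma)$-design* consists of $s=\lceil\sigma m\rceil$ *fine* tests, which have $b_i\le\sigma^2$, and $m-s$ tests that are $b_0$-coarse. The supports are otherwise arbitrary and may all be distinct.

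**THEOREM 1:** *Let $\alpha,\beta,b_0\in(0,1)$ and $\delta>0$. The following holds for every sufficiently small $\sigma>0$ and all sufficiently large $m$. For every $(b_0,\sigma)$-design and every monotone non-randomized procedure of level $\beta$, there is a model in which $T^*(\alpha)\ge(1-\alpha)\sigma m$ and*

$$\mathbb E D\le\Big\{\frac{(1-\alpha/\beta)_+}{1-\alpha}+\delta\Big\}\,T^*(\alpha).$$

*In this model every non-null $p$-value equals its smallest attainable value.*

The loss is not caused by ignorance of $\pi_0$. If all $b_i\le1/2$, then Storey's (2002) estimator with threshold $1/2$, applied to the randomized $p$-values, is consistent in these models. The oracle can also be replaced by a standard procedure whose FDR is at most $\beta$ in finite samples.

**COROLLARY 1:** *Let $\beta\in(0,1)$ and $\delta>0$. For all large $m$ there is a design with the following property. For every monotone non-randomized procedure of level $\beta$, there is a model in which $\mathbb ED$ is less than $\delta$ times the expected number of true discoveries of the level-$\beta$ BH procedure on randomized $p$-values.*

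Both results are proved in Appendix B. The difficulty is that a non-randomized procedure can use other tests' $p$-values as a source of randomness. It might occasionally reject a great many tests, which FDR control permits (see Nie and Wu, 2023). It might also imitate an independent coin for each borderline test. The proof shows that a monotone procedure can do neither to useful effect.

### 3.3 A matching guarantee

**THEOREM 2:** *Let $\beta\in(0,1)$ and $\delta>0$. There are $n$ and $C_0$, depending only on $(\beta,\delta)$, such that for every design Algorithm 1 has level $\beta$ and, in every model,*

$$\mathbb ED\ge m\max_{0\le\lambda\le1}\Big\{F(\lambda)-\frac{(1+\delta)\lambda}{\beta}\Big\}-C_0 .\tag{2}$$

The proof is in Appendix C. As $C_0$ does not depend on $m$, the bound also covers very sparse problems. The procedure does not involve $\alpha$, so one procedure competes with all benchmark levels.

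Given $\alpha,\beta,\pi\in(0,1)$, call $\rho\ge0$ *attainable* if there is a constant $C_0$ such that every design has a monotone non-randomized procedure of level $\beta$ satisfying

$$\mathbb ED\ge\rho\,T^*(\alpha)-C_0\qquad\text{in every model with }\pi_0\ge\pi .$$

**THEOREM 3:** *The supremum of the attainable values is*

$$\rho^*(\alpha,\beta,\pi)=\frac1{1-\alpha}\Big(1-\frac{\alpha}{\pi\beta}\Big)_+ .$$

*It is unchanged if an error $o(m)$ is allowed in place of $C_0$.*

The proof is in Appendix D.

### 3.4 Comparison with existing non-randomized procedures

Consider the BH procedure, Heyse's procedure, and the non-adaptive step-up and step-down procedures of Döhler et al. (2018), all at nominal level $\beta$. Their critical values $\tau_k$ satisfy $\sum_iH_{0i}(\tau_k)\le\beta k$. Hence each makes a rejection only if some $t$ satisfies

$$0<\sum_iH_{0i}(t)\le\beta\,\#\{i:P_i\le t\}.\tag{3}$$

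**PROPOSITION 2:** *For any $\alpha,\beta,\pi\in(0,1)$, there is a sequence of designs and models with $m\to\infty$, $\pi_0\ge\pi$ and $\liminf T^*(\alpha)/m>0$, along which the probability that some $t$ satisfies (3) tends to zero.*

The proof is in Appendix E. These procedures thus guarantee the fraction zero at every nominal level, whereas Algorithm 1 guarantees a positive fraction as soon as $\beta>\alpha/\pi$.

## 4. Examples

**Binomial tests.** Consider two-sided exact tests of success probability $1/2$, as in Setup 2 of Dai et al. (2019). A test with at most 20 trials is $2^{-20}$-coarse, and a test with $N$ trials is fine if $2^{1-N}\le\sigma^2$. Theorem 1 applies to any mixture of coverages up to 20, together with a small proportion of deeply covered sites. Its alternatives correspond to success probability 1.

**The size of the loss.** Table 1 evaluates Theorem 3. With sparse signals, doubling the FDR level secures about half of the randomized true discoveries. Securing 90% of them requires about seven times the level.

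*Table 1. The optimal fraction $\rho^*(0.05,\beta,\pi)$.*

| $\beta$ | 0.05 | 0.06 | 0.10 | 0.20 | 0.35 |
|---|---|---|---|---|---|
| $\pi=0.9$ | 0 | 0.078 | 0.468 | 0.760 | 0.886 |
| $\pi\to1$ | 0 | 0.175 | 0.526 | 0.789 | 0.902 |

**MCF ranking is not monotone.** At a fixed threshold and without ties, it rejects the $\lfloor\sum_ir_i\rfloor$ tests with the largest MCF values. For the values $(0,0.55,0.5)$ it rejects only the second test. If the first $p$-value falls and the values become $(0.6,0.55,0.5)$, it rejects only the first. Theorem 1 therefore does not apply to MCF ranking itself. It shows that such reversals are unavoidable: a non-randomized procedure of level $\alpha$ that secures a fixed positive fraction of $T^*(\alpha)$ on all designs must sometimes withdraw a discovery when the evidence becomes stronger.

## 5. Conclusion and Discussion

For independent discrete tests, we have determined the worst-case cost of requiring decisions to be both monotone and non-randomized. At equal FDR levels no positive fraction of the randomized power can be guaranteed. At a higher level, Theorem 3 gives the best fraction.

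The lower bound is a worst-case statement. Its model depends on the procedure and has test-specific non-null probabilities, so it does not conflict with the favorable simulations of Dai et al. (2019). It does not limit non-monotone procedures.

The constant $C_0$ in Theorem 2 is very large. Algorithm 1 establishes attainability and is not proposed for routine use. Finding a procedure with the same guarantee and moderate constants remains open.

## Appendix A. Proof of Proposition 1

The argument rests on convexity, as does the comparison of mid and randomized $p$-values by Hwang and Yang (2001). For $0<x<1$, let $Z_x=P^-+x(P-P^-)$. Then $r(P,\lambda)\le x$ if and only if $\lambda\le Z_x$, so

$$\mathbb EZ_x^2=\int_0^12\lambda\Pr\{r(P,\lambda)\le x\}\,d\lambda .$$

By (L) and dominated convergence,

$$\tfrac18\,\mathbb E(P-P^-)^2=\mathbb E\big(Z_{1/4}^2-2Z_{1/2}^2+Z_{3/4}^2\big)\to0 .$$

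For any $z>0$,

$$\Pr(P^-<\lambda\le P)\le\Pr(P-P^->z)+\Pr(|\tilde P-\lambda|\le z).$$

Let $m\to\infty$ and then $z\to0$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

In this appendix and in Appendix D, $\varepsilon$ is a small positive number unrelated to Algorithm 1.

### B.1 Two inequalities

Let $A$ be an event determined by $\nu\ge2$ independent, finitely valued variables. The *influence* of variable $i$ is the probability, over the other variables, that the indicator of $A$ is not constant in variable $i$.

**Influence inequality** (Kahn, Kalai and Linial, 1988; Bourgain et al., 1992). *There is an absolute constant $c>0$ such that some variable has influence at least $c\Pr(A)\{1-\Pr(A)\}(\log\nu)/\nu$.*

This follows from inequality (2.3) of Grimmett, Janson and Norris (2016), on writing each variable as a function of a uniform variable.

The second inequality is classical for Bernoulli variables (Grimmett, 1999, Theorem 2.38). We include a proof of the form we need.

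**LEMMA 1:** *Let $\gamma\ge1$. Let $Q$ and $Q'$ be product laws on $\prod_i\mathcal P_i$ whose marginal cdfs satisfy $G_i'\le G_i^\gamma$ on $\mathcal P_i$. If $f\ge0$ is non-increasing in each coordinate, then $\mathbb E_{Q'}f^\gamma\le(\mathbb E_Qf)^\gamma$.*

*Proof.* For one coordinate, write $f=\sum_pa_p1\{\cdot\le p\}$ with $a_p\ge0$. By Minkowski's inequality,

$$(\mathbb E_{Q'}f^\gamma)^{1/\gamma}\le\sum_pa_pG'(p)^{1/\gamma}\le\sum_pa_pG(p)=\mathbb E_Qf .$$

For several coordinates, apply this to the last one with the others fixed. The $Q$-average of $f$ over the last coordinate is non-increasing in the others, so induction completes the proof. ∎

### B.2 Construction of the model

**LEMMA 2:** *Let $\beta,b_0\in(0,1)$ and $0<\varepsilon<1/3$. The following holds for every sufficiently small $\sigma$ and all sufficiently large $m$. For every $(b_0,\sigma)$-design and every monotone non-randomized procedure $S$ of level $\beta$, there are a set $X$ of at most $\varepsilon m$ coarse tests and a model such that:*

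*(a) Non-null $p$-values equal $b_i$. Fine tests have $\eta_i=1$, tests in $X$ have $\eta_i=0$, and the other tests have $\eta_i\le b_i/\beta$. Moreover, $\pi_0\ge\beta/2$.*

*(b) The expected number of rejected coarse tests outside $X$ is at most $\varepsilon s$.*

*(c) $mF(\lambda)\ge s+(1-\varepsilon)\pi_0m\lambda/\beta$ for $\sigma^2\le\lambda\le b_0$.*

*Proof.* Choose $0<\kappa'<\kappa<1/\beta-1$ with $1+\kappa'\ge(1-\varepsilon/2)/\beta$. Put $\ell=1/(1+\kappa)$, so that $\ell>\beta$. Choose $\Lambda>2$ with $\ell(1-2/\Lambda)>\beta$, and set

$$\theta=1-\frac{\beta}{\ell(1-2/\Lambda)}>0,\qquad\gamma=\frac{1+\kappa b_0}{1+\kappa'b_0}>1 .$$

None of these constants depends on $\sigma$. We may assume that $s\le2\sigma m\le m/4$.

Define a reference model $Q$ as follows. Non-null $p$-values equal $b_i$, fine tests are non-null, and a coarse test is non-null with probability $\kappa b_i/(1+\kappa b_i)$. Given the data, a coarse test is null with probability $\ell$ if $P_i=b_i$, and with probability 1 otherwise.

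*Step 1: under $Q$, the procedure makes $O(s)$ rejections on average.* Let $A=\{|S|>\Lambda s\}$. This event is preserved when $p$-values decrease. For a set $K$ of at most $s$ coarse tests, let $Q_K$ be the model obtained from $Q$ by making the tests in $K$ non-null. Under $Q_K$, the conditional mean of the false discovery proportion given the data is, on $A$, at least

$$\ell\,\frac{|S|-2s}{|S|}\ge\ell(1-2/\Lambda).$$

Monotonicity and FDR control therefore give

$$Q(A)\le Q_K(A)\le1-\theta .$$

We now use the greedy coalition argument of Kahn et al. (1988). Suppose $|K|<s$. Under $Q_K$, the event $A$ is determined by the coarse tests outside $K$, whose number lies between $m/2$ and $m$. One of them, say $i$, has influence at least $c\theta Q(A)\log(m/2)/m$. Whenever the indicator of $A$ depends on $P_i$, the event holds at $P_i=b_i$ and fails at $P_i=1$. Also $Q(P_i=1)\ge\ell b_0$. Hence

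$$Q_{K\cup\{i\}}(A)-Q_K(A)\ge c\,\ell b_0\theta\,Q(A)\frac{\log(m/2)}m .$$

Start from the empty set and add $s\ge\sigma m$ tests in this way. The increments sum to at most 1, so

$$Q(A)\le\{c\,\ell b_0\theta\sigma\log(m/2)\}^{-1}.$$

This is at most $\sigma$ for large $m$, and then

$$\sum_iQ(i\in S)\le\Lambda s+\sigma m\le2\Lambda s.\tag{4}$$

*Step 2: slightly fewer signals remove almost all coarse rejections.* Let $X$ be the set of coarse tests with $Q(i\in S)>\sqrt\sigma$. By (4), $|X|\le4\Lambda\sqrt\sigma\,m$, which is at most $\varepsilon\beta m/4$ for small $\sigma$.

Obtain the model $Q'$ from $Q$ by making the tests in $X$ null and replacing $\kappa$ with $\kappa'$ for the other coarse tests. Its null proportion satisfies $\pi_0m\ge(m-s)/(1+\kappa')\ge\beta m/2$. Thus (a) holds.

Let $G_i$ and $G_i'$ be the cdfs of $P_i$ under $Q$ and $Q'$. A coarse test has $b_i\ge b_0$, so for $p\in\mathcal P_i$,

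$$1-G_i'(p)\ge\frac{1-p}{1+\kappa'b_i}\ge\gamma\,\frac{1-p}{1+\kappa b_i}=\gamma\{1-G_i(p)\}\ge1-G_i(p)^\gamma .$$

For a fine test, both cdfs equal 1 on $\mathcal P_i$. Lemma 1, applied to $f=1\{i\in S\}$, gives $Q'(i\in S)\le Q(i\in S)^\gamma$. By (4) and the definition of $X$,

$$\sum_{i\text{ coarse},\ i\notin X}Q'(i\in S)\le2\Lambda\,\sigma^{(\gamma-1)/2}s .$$

This proves (b) for small $\sigma$.

*Step 3: the randomized tests retain their power.* Let $\sigma^2\le\lambda\le b_0$. A fine test has MCF 1, and a non-null coarse test has MCF $\lambda/b_i$. Under $Q'$, coarse tests outside $X$ satisfy $\eta_i/b_i=\kappa'(1-\eta_i)$. Therefore $T(\lambda)=s+\kappa'(\pi_0m-|X|)\lambda$, and

$$mF(\lambda)=s+(1+\kappa')\pi_0m\lambda-\kappa'|X|\lambda .$$

Since $1+\kappa'\ge(1-\varepsilon/2)/\beta$, $\kappa'<1/\beta$ and $|X|\le\varepsilon\pi_0m/2$, part (c) follows. ∎

### B.3 Proof of Theorem 1

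We first record a calculation that is used twice. Consider a model whose null proportion $\pi_0$ is bounded below by a positive constant not depending on $\sigma$. Suppose that, for some $0\le x\le1-\varepsilon$,

$$\mathbb ED\le(1+\varepsilon)s,\qquad mF(\lambda)\ge s+x\pi_0m\lambda/\alpha\quad\text{for }\sigma^2\le\lambda\le b_0.\tag{5}$$

Let $\lambda_0=\alpha s/\{(1-x)\pi_0m\}$. Then $\alpha\sigma\le\lambda_0\le2\sigma/(\varepsilon\pi_0)$, so $\lambda_0\in[\sigma^2,b_0]$ for small $\sigma$. By (5),

$$mF(\lambda_0)\ge\frac{s}{1-x}=\frac{\pi_0m\lambda_0}{\alpha}.$$

Hence (1) gives

$$T^*(\alpha)\ge\frac{(1-\alpha)s}{1-x}\ge(1-\alpha)\sigma m,\qquad\frac{\mathbb ED}{T^*(\alpha)}\le\frac{(1+\varepsilon)(1-x)}{1-\alpha}.\tag{6}$$

In the model of Lemma 2, every true discovery is a fine test or a coarse test outside $X$. So (5) holds with $x=(1-\varepsilon)\min(\alpha/\beta,1)$. Taking $\varepsilon$ small enough in (6) proves the theorem. ∎

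### B.4 Proof of Corollary 1

Put $b_0=\varepsilon\beta$, give every coarse test the support $\{b_0,1\}$, and take $\sigma\le\varepsilon/2$. By Lemma 2(a), $\pi_0\ge1-2\varepsilon$. Lemma 2(c) then gives

$$mF(\lambda)\ge s+(1-3\varepsilon)m\lambda/\beta\qquad\text{for }\sigma^2\le\lambda\le b_0.\tag{7}$$

For small $\sigma$, the point $\lambda_1=\beta s/(6\varepsilon m)$ lies in this range, and $mF(\lambda_1)\ge m\lambda_1/\beta+s/2$. By Chebyshev's inequality, $\#\{i:\tilde P_i\le\lambda_1\}\ge m\lambda_1/\beta$ except with probability at most $4m/s^2$. When this inequality holds, the BH procedure rejects every test with $\tilde P_i\le\lambda_1$. Its expected number of true discoveries is therefore at least

$$T(\lambda_1)-\frac4{\sigma^2}\ge\Big(\frac1\beta-1\Big)m\lambda_1-\frac4{\sigma^2}=\frac{(1-\beta)s}{6\varepsilon}-\frac4{\sigma^2}.$$

The non-randomized procedure has $\mathbb ED\le(1+\varepsilon)s$. Choose $\varepsilon$ small, then $\sigma$ small, then $m$ large. ∎

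## Appendix C. Proof of Theorem 2

### C.1 Choice of $j_0$ and the shifts

Take $j_0\ge2n$ so large that $\sum_{j\ge j_0}j^{-2}\le\varepsilon\beta$ and that, for every $j\ge j_0$, with $h=\lceil j^{1/4}\rceil$:

1. $nj\,2^{2\sqrt j+2+d}\le(1+\varepsilon)^j/j^3$;
2. $(j+j^{1/3})^{1/2}-(j-j^{1/3})^{1/2}<1/n$;
3. $h\le(j-h)^{1/3}$ and $3j^2(1+\varepsilon)^{-h}\le\varepsilon\beta$;
4. $j\exp\{-2\varepsilon^2(1+\varepsilon)^{j-1}\}<1$.

A block containing $j$ has at most $2\sqrt j+2$ elements. Counting types and using condition 1 gives

$$|\Pi_j|\le mt_j/j^3.\tag{8}$$

By condition 2, each scale is exposed for at most one shift. Suppose the $g_i$ were independent and uniform. For a given $l$, test $i$ would have $u_i(l)$ or $v_i(l)$ exposed with probability at most $2\varepsilon$. By Hoeffding's inequality, the shifts would fail to be balanced with probability at most $J\exp(-2\varepsilon^2m)$. This is below 1 by condition 4, since $m>(1+\varepsilon)^{J-1}$. Balanced shifts therefore exist.

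### C.2 FDR control

Let $V_j(C)=\#\{i\in C:\Delta_i=0,\ P_i\le t_j\}$. This is a sum of independent indicators with mean at most $\mu=|C|t_j$. Hence

$$\mathbb E(1+\varepsilon)^{V_j(C)}\le e^{\varepsilon\mu}\le(1+\varepsilon)^{(1+\varepsilon)\mu},$$

and Markov's inequality gives

$$\Pr\{V_j(C)>c_j(C)+y\}\le(1+\varepsilon)^{-j-y}\qquad(y\ge0).\tag{9}$$

By (8) and (9), with probability at least $1-\varepsilon\beta$ we have $V_j(C)\le c_j(C)$ for all $j$ and $C$. We work on this event.

Suppose $R>0$, and let $j$ be the highest active scale, so that $R\ge mt_j/j^2$. Put $h=\lceil j^{1/4}\rceil$.

*Scales at most $j-h$.* If there are such scales, every test rejected at one of them has $P_i\le t_{j-h}$. By (8) and condition 3, the number of these rejections that are false is at most

$$\sum_{C\in\Pi_{j-h}}c_{j-h}(C)\le3mt_{j-h}\le3j^2(1+\varepsilon)^{-h}R\le\varepsilon\beta R .$$

*Scales in the window $(j-h,j]$.* Fix a shift $g$. By conditions 2 and 3, the window meets at most two blocks. If it meets two, every scale in it is exposed for $g$.

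Within one block, the classes with shift $g$ do not change with the scale. For such a class $C$, let $j'$ be the highest active scale, in both the block and the window, at which $C$ passes. If there is none, $C$ contributes no rejections at these scales. Otherwise its false rejections at these scales number

$$V_{j'}(C)\le c_{j'}(C)\le\frac{\beta'N_{j'}(C)}{\phi_{j'}(C)}\le\frac{\beta'|S\cap C|}{\phi_{j'}(C)}.$$

Sum over classes and blocks. Since $\phi=2$ whenever there are two blocks, the total is at most $\beta'\#\{i\in S:g_i=g\}$. Summing over $g$ gives $\beta'R$.

Thus $V\le(\beta'+\varepsilon\beta)R$ on the event considered, and $\mathrm{FDR}\le\beta'+2\varepsilon\beta=\beta$.

### C.3 Power

Fix $\lambda\in[0,1]$. Let $\psi(q)=(1+\varepsilon)q+t_{j_0}$ and $\bar\lambda=\psi(\lambda)$. We prove that

$$\mathbb ED\ge mF(\lambda)-a_n\frac{m\bar\lambda}\beta,\qquad a_n=\frac{(1+\varepsilon)(1+5\varepsilon)+4\varepsilon}{1-2\varepsilon}.\tag{10}$$

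This implies (2) for large $n$, because $a_n\to1$ and $m\bar\lambda=(1+\varepsilon)m\lambda+(1+\varepsilon)^{j_0}$. Inequality (10) is trivial if $\bar\lambda\ge1$, which includes the case $J\le j_0$. Assume that $\bar\lambda<1$.

*Step 1: bound the MCF by a mixture of two thresholds.* Let $l=k(\bar\lambda)$, $u_i=u_i(l)$ and $v_i=v_i(l)$. If $u_i$ does not exist, read $t_{u_i}$ as 0. Put

$$w_i=\frac{\bar\lambda-t_{u_i}}{t_{v_i}-t_{u_i}}\in(0,1].$$

Define $\omega_{iv_i}=w_i$, $\omega_{iu_i}=1-w_i$ when $u_i$ exists, and $\omega_{ij}=0$ at all other scales. Then $\sum_j\omega_{ij}t_j=\bar\lambda$. We claim that

$$r_i(p,\lambda)\le\sum_j\omega_{ij}1\{p\le t_j\}\qquad(p\in\mathcal P_i).\tag{11}$$

Note that $t_{k(q)}\le\psi(q)$ for every $q\in(0,1]$. There are three cases.

- If $k(p)<v_i$, then $k(p)\le u_i$ and the right side of (11) equals 1.
- If $k(p)>v_i$, some support point $q\le p^-$ has $k(q)=v_i$. Then $\psi(\lambda)\le t_{v_i}\le\psi(p^-)$, so $\lambda\le p^-$ and the left side is 0.
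- If $k(p)=v_i$, the right side is $w_i$. Here $t_{v_i}\le\psi(p)$ and $t_{u_i}\le\psi(p^-)$. As $\psi$ is affine and increasing, any $x\in[0,1]$ with $(1-x)p^-+xp\le\lambda$ satisfies $(1-x)t_{u_i}+xt_{v_i}\le\bar\lambda$, and hence $x\le w_i$. So $r_i(p,\lambda)\le w_i$.

*Step 2: make the weights constant on classes.* For $C\in\Pi_j$, let $\bar\omega_j(C)=\max_{i\in C}\omega_{ij}$, and write $\bar\omega_{ij}=\bar\omega_j(C)$ for $i\in C$. Clearly $\bar\omega_j(C)\le\bar\lambda/t_j$. We claim that

$$\sum_j(\bar\omega_{ij}-\omega_{ij})t_j\le\varepsilon\bar\lambda\qquad\text{for each }i.\tag{12}$$

The type of $i$ at scale $j$ determines $L_i\cap[j,j+d]$ and the predecessor of $j$ in $L_i$. It therefore determines $\omega_{ij}$, except possibly when $j<l$, $j\in L_i$, and the successor of $j$ in $L_i$ exceeds $j+d$.

If such a scale $j$ equals $u_i$, its term in (12) is at most

$$w_it_{u_i}\le(1+\varepsilon)^{-d}w_it_{v_i}\le(1+\varepsilon)^{-d}\bar\lambda .$$

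Every other such scale has its successor at most $u_i$, so $t_j\le(1+\varepsilon)^{-d}\bar\lambda$. Summing a geometric series, these terms total at most $(n+1)(1+\varepsilon)^{-d}\bar\lambda$. The choice of $d$ now gives (12).

Balance of the shifts, (12) and $\phi\le2$ imply

$$\sum_j\sum_{C\in\Pi_j}\bar\omega_j(C)\phi_j(C)|C|t_j\le(1+3\varepsilon+2\varepsilon)\,m\bar\lambda.\tag{13}$$

*Step 3: count what is missed.* Let $M_j(C)$ be the number of tests $i\in C$ that have $P_i\le t_j$ and are not true discoveries. Since $r_i\le1$, (11) gives

$$\sum_ir_i(P_i,\lambda)-D\le\sum_j\sum_{C\in\Pi_j}\bar\omega_j(C)M_j(C).$$

If $C$ does not pass at $j$, then $M_j(C)\le N_j(C)<\phi_j(C)c_j(C)/\beta'$. If $C$ passes and $j$ is active, then $M_j(C)=V_j(C)$. In both cases,

$$M_j(C)\le\phi_j(C)c_j(C)/\beta'+\{V_j(C)-c_j(C)\}_+ .$$

By (9), the last term has mean at most $1/\log(1+\varepsilon)\le2n\le j$. At an inactive scale, the passing classes have total count below $mt_j/j^2$, so they contribute at most $m\bar\lambda/j^2$ to the weighted sum. Taking expectations,

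$$mF(\lambda)-\mathbb ED\le\frac1{\beta'}\sum_j\sum_{C\in\Pi_j}\bar\omega_j(C)\big\{(1+\varepsilon)\phi_j(C)|C|t_j+3j\big\}+m\bar\lambda\sum_{j\ge j_0}j^{-2}.$$

By (8), $\sum_j\sum_Cj\,\bar\omega_j(C)\le m\bar\lambda\sum_{j\ge j_0}j^{-2}\le\varepsilon m\bar\lambda$. Together with (13), this bounds the right side by $\{(1+\varepsilon)(1+5\varepsilon)+4\varepsilon\}m\bar\lambda/\beta'$, which proves (10). ∎

## Appendix D. Proof of Theorem 3

*Attainability.* The value 0 is attained by rejecting nothing. Suppose that $\alpha<\pi\beta$ and $\pi_0\ge\pi$. Then $\pi_0>\alpha$, so $\lambda^*<1$, and continuity gives $\pi_0\lambda^*=\alpha F(\lambda^*)$. Thus $T^*(\alpha)=(1-\alpha)mF(\lambda^*)$. Evaluating (2) at $\lambda^*$ gives

$$\mathbb ED\ge\frac{1}{1-\alpha}\Big\{1-\frac{(1+\delta)\alpha}{\pi\beta}\Big\}T^*(\alpha)-C_0,$$

where $\delta>0$ is arbitrary.

*Impossibility.* Take $\varepsilon<1/3$ with $\varepsilon<\pi<1-2\varepsilon$, and use the design and model of Appendix B.4. That model has null proportion at least $1-2\varepsilon$ and satisfies (7).

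Independently for each coarse test outside $X$, relabel a true null as non-null with a common probability $q$, leaving its $p$-value unchanged. This gives another model, in which the alternative of such a test is a mixture of the point mass at $b_i$ and the null law. As $q$ runs from 0 to 1, the null proportion falls continuously to $|X|/m\le\varepsilon$. Choose $q$ so that it equals $\pi$.

The joint law of the $p$-values has not changed, so (7) and Lemma 2(b) still hold. The tests in $X$ are still null. Hence (5) holds with $\pi_0=\pi$ and

$$x=(1-3\varepsilon)\min\{\alpha/(\pi\beta),1\}.$$

By (6), $T^*(\alpha)\ge(1-\alpha)\sigma m$, and $\mathbb ED/T^*(\alpha)$ is bounded by a quantity that tends to $\rho^*$ as $\varepsilon\to0$. Given $\rho>\rho^*$, we can therefore fix $\varepsilon$ and $\sigma$ so that $\rho T^*(\alpha)-\mathbb ED$ is at least a fixed positive multiple of $m$ for all large $m$. So $\rho$ is not attainable, even with an error $o(m)$. ∎

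## Appendix E. Proof of Proposition 2

Choose an integer $M$ with $\beta\{1+4/(M\alpha)\}<1$. Let $z_j=2^jz$ for $j=1,\dots,M$, where $z>0$ satisfies $2z_M/\alpha\le1-\pi$. Let $m$ be a multiple of $2M$.

Half of the tests are null, with support $\{z_1,\dots,z_M,1\}$. The others form $M$ groups of equal size. In group $j$ the support is $\{z_j,1\}$, the non-null probability is $2z_j/\alpha$, and non-null $p$-values equal $z_j$. Then $\pi_0\ge\pi$ and

$$T(z_1)=\sum_{j=1}^M\frac m{2M}\cdot\frac{2z_j}\alpha\cdot\frac{z_1}{z_j}=\frac{mz_1}\alpha .$$

Hence $\alpha F(z_1)\ge z_1$, and (1) gives $T^*(\alpha)\ge mz_1/\alpha$.

It suffices to check (3) at $z_1,\dots,z_M$ and 1, and it fails at 1. At $t=z_j$ we have $\sum_iH_{0i}(t)\ge mz_j/2$. The expected number of non-null $p$-values at most $t$ is at most $2mz_j/(M\alpha)$. Therefore

$$\mathbb E\,\#\{i:P_i\le t\}\le\Big(1+\frac4{M\alpha}\Big)\sum_iH_{0i}(t).$$

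By the choice of $M$ and the law of large numbers, (3) fails at all $M$ points with probability tending to one. ∎
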